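# Unsupervised Risk Estimation Under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately unlabeled data fix the risk of a $k$-class model whose loss averages $V$ views, when the views are only $t$-wise independent given the label and no rank condition is imposed. For even $t\le 2k-2$ the irreducible error is $k^{1/t}/\sqrt{tV}$. This is tight up to constants for fixed $t$, and up to polylogarithmic factors in $k$ for all $t$. At exactly $t=2k-1$ the error drops to $\mathrm{polylog}(k)/V$. These results answer, for bounded independence, Steinhardt and Liang's question of how dependence affects the number of views needed. Our lower bounds construct distributions with identical unlabeled data and different risks. Our upper bounds rest on a transfer theorem from mixtures of $t$-wise independent distributions to mixtures of product distributions.

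## 1 Introduction

How much independence does it take to evaluate a model without labels? In *unsupervised risk estimation* (Donmez et al., 2010), we are given a model and unlabeled test inputs, and must estimate the expected loss. Steinhardt and Liang (2016) solve this problem when the loss is a sum over three views that are independent given the label. Their sample complexity is polynomial in $1/\lambda$, where $\lambda$ is the least singular value of the per-view conditional risk matrices. They close by asking whether estimation survives when the views are not completely independent, and how the degree of dependence governs the number of views.

We study this question when any $t$ of the $V$ views are conditionally independent and larger groups may interact arbitrarily. We seek guarantees that are uniform in $\lambda$, and so also cover classes that the views barely distinguish.

Suppose we want accuracy $\epsilon$. With pairwise independence, $\Theta(k/\epsilon^2)$ views are necessary and sufficient. With 4-wise independence the number is $\Theta(\sqrt k/\epsilon^2)$. Once $t$ exceeds $\log k$ it is about $1/(t\epsilon^2)$, and at $t=2k-1$ it falls to about $1/\epsilon$.

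The lower bounds start from two mixtures of product distributions that share $t$ moments but have different risks. Higher moments tell them apart. Limited independence leaves the higher moments of each class partly free, and we use this freedom to cancel the difference exactly. With many classes, a single background class can hide many such differences at once, which produces the factor $k^{1/t}$.

For the upper bounds, one might simply label each input by the model's own prediction. This is optimal for fixed $t$, but its bias can be of order $1/\sqrt V$ however large $t$ is. To do better, we show that if two mixtures of $t$-wise independent distributions coincide, then their fully independent counterparts are $e^{-\Omega(t)}$-close on a random subset of the views. We then construct a low-bias estimator for independent views whose variance is small enough to survive this comparison.

Section 2 states the main result and proves the lower bounds. Section 3 proves the upper bounds, with technical steps in the appendices. Section 4 treats full-rank views, finite samples and unaligned models.

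**Related Work.** Estimating accuracy from agreement goes back to Dawid and Skene (1979). Dependence has mainly been modeled through latent groups (Jaffe et al., 2016), sparse graphs (Varma et al., 2019) or Gaussian scores (Balasubramanian et al., 2011). Bounded independence requires none of these structures.

For fully independent views, exact identification uses rank conditions (Allman et al., 2009) or $2k-1$ separated views (Tahmasebi et al., 2018; Gordon et al., 2023). For identically distributed views, the threshold $2k-1$ and exponential sample lower bounds appear in Rabani et al. (2014). The closest guarantees free of conditioning parameters are those of Li et al. (2015), also for i.i.d. views. They obtain transportation error $O(1/V)$ for mixtures of coins, and use $2k-1$ or $\mathrm{poly}(k,1/\epsilon)$ views for general alphabets.

Work on pseudorandomness bounds how far $t$-wise independence can move a fixed test (Diakonikolas et al., 2010a,b), and we borrow its method of smoothing followed by Taylor expansion. Our lower bounds must defeat every test at once. They combine moment matching for $|s|$ (Lepski et al., 1999; Cai and Low, 2011) with the duality and hypercontractivity argument of O'Donnell and Zhao (2018).

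## 2 Framework and Lower Bounds

The label $y$ lies in $\{1,\dots,k\}$, with $k\ge2$. We fix the model and omit its parameters. The letters $c,C$ denote positive absolute constants whose values may change.

**Assumption 1 ($t$-wise independent views).** The input is $x=(x_1,\dots,x_V)$, and any $t$ views are mutually independent given $y$. The loss is
$$L(x,y)=A(x)-\frac1V\sum_{v=1}^V f_v(x_v,y),\qquad f_v\in[0,1].$$

**Example 1 (Voting).** The average 0/1 loss of $V$ classifiers has this form, with $A=1$ and $f_v$ indicating a correct vote.

**Example 2 (Softmax).** The log loss of a softmax over averaged, bounded per-view scores has this form, with $A$ the log-partition function.

**Caveat: Class names.** Unlabeled data cannot reveal a renaming of the classes. We exclude this with the alignment condition of Steinhardt and Liang.

**Assumption 2 (Alignment).** For each class $j$ of positive probability and each $i$, we have $\mathbf E[L(x,j)\mid y=j]\le\mathbf E[L(x,i)\mid y=j]$.

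Let $\pi_j=\mathbf P(y=j)$ and $(M_v)_{ij}=\mathbf E[f_v(x_v,i)\mid y=j]$. Under alignment, the risk is
$$R=\mathbf E[A(x)]-\frac1V\sum_j\pi_jF_j,\qquad F_j=\max_i\sum_v(M_v)_{ij}.\tag{1}$$

Define the *ambiguity* $\mathcal E(k,V,t)$ as the supremum of $|R(p)-R(p')|$ over all losses and all pairs $p,p'$ that satisfy both assumptions and give $x$ the same law. No amount of unlabeled data guarantees error below $\mathcal E/2$.

**Theorem 1.** *Let $2\le t\le V$ and $t_0=2\lfloor t/2\rfloor$.*

*(a) If $t\le 2k-2$, then*
$$c\min\Big\{\frac1t,\ \frac{k^{1/t_0}}{\sqrt{tV}}\Big\}\ \le\ \mathcal E(k,V,t)\ \le\ C\min\{t,\log^8k\}\,\frac{k^{1/t_0}}{\sqrt{tV}}.$$

*(b) If $t\ge2k-1$, then*
$$c\,\frac{\log k}{V}\ \le\ \mathcal E(k,V,t)\ \le\ C\,\frac{\log^6k}{V}.$$

The factor $k^{1/t_0}$ reflects the heavy tails that limited independence permits in each of the $k$ total scores. It becomes constant at $t\approx\log k$. The factor $1/\sqrt t$ is the gain from correcting for the fluctuations of these scores. Finally, for fixed $k$ and $t$, the ambiguity is $\Theta(V^{-1/2})$ when $t\le2k-2$ and $\Theta(V^{-1})$ otherwise.

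### Proof of the lower bounds

If a construction uses fewer than $k$ labels, we split one label into identical copies.

Identify measures on $\{\pm1\}^V$ with their densities relative to the uniform law. Expectations and norms in this proof refer to that law. Write $P\equiv_tP'$ if $\mathbf E[Pq]=\mathbf E[P'q]$ for every polynomial $q$ of degree at most $t$. This means that all marginals on $t$ coordinates agree. We use the inequality
$$\|q\|_2\le e^{t}\|q\|_1\qquad(\deg q\le t)\tag{2}$$
(O'Donnell, 2014, Theorem 9.22).

**Lemma 1.** *For even $d\ge2$ there are nodes $s_0<\dots<s_{d+1}$ in $[-1,1]$, one of them zero, and weights $w_j$ of alternating signs, such that*
$$\sum_j|w_j|=2,\qquad\sum_jw_js_j^i=0\quad(0\le i\le d),\qquad\sum_jw_j|s_j|\ge c/d.$$

*Proof.* The best uniform approximation to $|s|$ on $[-1,1]$ by a polynomial of degree $d$ is even, and its error is $E_d\ge c/d$ (Bernstein, 1914). By the alternation theorem in the variable $s^2$, the error equioscillates at $d/2+2$ points of $[0,1]$. Its derivative there has at most $d/2+1$ monomials, hence at most $d/2$ positive zeros by Descartes' rule. So zero is one of the points.

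Reflection gives $d+3$ alternation points in $[-1,1]$. Drop the last, and take suitably scaled divided-difference weights on the rest. These alternate in sign and annihilate polynomials of degree $d$, and they give $\sum_jw_j|s_j|=2E_d$. ∎

**The starting mixtures.** Let $d\le2k-2$ be $t$ rounded up to an even number. For $0<a\le1$, put
$$P_j(x)=\prod_v(1+as_jx_v),\qquad P=\sum_{w_j>0}w_jP_j,\qquad P'=\sum_{w_j<0}|w_j|P_j.$$
Both $P$ and $P'$ are probability densities. The Fourier coefficient of $P-P'$ at $S$ is $a^{|S|}\sum_jw_js_j^{|S|}$. Therefore
$$P\equiv_tP',\qquad\|P-P'\|_2^2\le4\sum_{i>d}(ea^2V/i)^i.\tag{3}$$

Assign label $i$ to the nodes $s_{2i}$ and $s_{2i+1}$, one from each mixture. This uses $d/2+1\le k$ labels. Since zero is a node, there is a sign $\sigma_i$ with $\sigma_is=|s|$ at both nodes. Set $f_v(x_v,i)=(1+\sigma_ix_v)/2$.

Under $P_j$, the correct label has mean score $(1+a|s_j|)/2$, and no label has more. Both mixtures are therefore aligned, and their risks differ by at least $ca/t$. It remains to make their input laws equal.

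**First construction: Cancelling the higher moments.** Take $a=\eta\sqrt{t/V}$ for a small constant $\eta\le1/2$. Let $j$ range over nodes of positive weight and $l$ over nodes of negative weight. We seek functions $\nu_{jl}\ge0$ with
$$\sum_l\nu_{jl}\equiv_tw_jP_j,\qquad\sum_j\nu_{jl}\equiv_t|w_l|P_l.\tag{4}$$
After normalization, these sums are $t$-wise independent class laws with the original one-view marginals. The risks are unchanged, and both input laws equal $\sum_{j,l}\nu_{jl}$.

By Farkas' lemma, (4) is feasible if
$$\sum_iw_i\,\mathbf E[P_iq_i]\ge0\tag{5}$$
whenever the $q_i$ have degree at most $t$ and $q_j\ge q_l$ pointwise for all $j,l$. Put $\varphi=\min_jq_j$, so that $q_l\le\varphi\le q_j$. Now fix $j$ and $l$ to be the heaviest nodes of each sign, and let $r=q_j-q_l\ge0$ and $\mu=\min(P_j,P_l)$. Since $P\equiv_tP'$, the left side of (5) equals
$$\sum_i|w_i|\,\mathbf E\big[P_i|q_i-\varphi|\big]+\mathbf E[(P-P')(\varphi-q_l)]\ \ge\ \frac{\mathbf E[r\mu]}{d+2}-\|r\|_2\|P-P'\|_2.$$

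For $|\alpha|\le1/2$ we have $\mathbf E(1+\alpha x_v)^{-2}\le e^{4\alpha^2}$, so $\|1/\mu\|_2\le\sqrt2e^{2\eta^2t}$. By (2) and Cauchy–Schwarz,
$$e^{-2t}\|r\|_2^2\le(\mathbf Er)^2\le\mathbf E[r\mu]\,\|r\|_2\,\|1/\mu\|_2.$$
Hence $\mathbf E[r\mu]\ge e^{-3t}\|r\|_2$. On the other hand, (3) gives $\|P-P'\|_2^2\le8(e\eta^2)^{t+1}$. So (5) holds for a small enough absolute $\eta$, and $\mathcal E\ge c/\sqrt{tV}$.

**Second construction: Hiding many copies.** We may now assume that $k^{1/t_0}$ exceeds a large constant. Let $N=\lfloor(k-1)/(d/2+1)\rfloor$. Then $N\ge k/(4t)$, and $(N/2)^{1/t_0}\ge k^{1/t_0}/5\ge e^{3/2}$. Choose
$$a_0=e^{-3/2}(N/2)^{1/t_0}\sqrt{t_0/V},\qquad a=\min(1,a_0).$$
Since $a_0^2V\ge t_0$, the part of each $P_j$ of degree at most $t_0$ has $L^2$ norm at most
$$\Big(\sum_{i\le t_0}\frac{(a_0^2V)^i}{i!}\Big)^{1/2}\le\Big(\frac{ea_0^2V}{t_0}\Big)^{t_0/2}=\frac N2e^{-t_0}.$$

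Let $P''(x)=P'(x)+P'(-x)$. By (2), $\mathbf E[P''q]\le N\,\mathbf Eq$ for every $q\ge0$ of degree at most $t_0$. Farkas' lemma thus gives a density $G\ge P''/N$ with $G\equiv_{t_0}1$. Averaging $G(x)$ with $G(-x)$ preserves both properties and removes all odd Fourier coefficients, so we may take $G\equiv_t1$. Then
$$G_+=G+(P-P')/N$$
is also nonnegative, and $G_+\equiv_t1$.

Let the input be a $V\times N$ array of signs whose rows are the views. For a law $Q$ on one column, define
$$B_r(Q)=G_+^{\otimes(r-1)}\otimes Q\otimes G^{\otimes(N-r)}.$$
Telescoping $G_+^{\otimes N}-G^{\otimes N}$ gives
$$\frac12G^{\otimes N}+\frac1{2N}\sum_{r=1}^NB_r(P)\ =\ \frac12G_+^{\otimes N}+\frac1{2N}\sum_{r=1}^NB_r(P').\tag{6}$$

On each side, regard the first term as a background class, whose label has constant score $1/2$. Split the other terms into the classes $B_r(P_j)$, with labels $(r,i)$ and scores $(1+\sigma_ix_{v,r})/2$. This uses at most $k$ labels.

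In every class the columns are independent and each column is $t$-wise independent, so the rows are $t$-wise independent. The entries of $G$ and $G_+$ have mean zero, so alignment still holds. The two risks differ by half the starting gap, which is at least $ca/t$. This proves the lower bound in (a).

**Full independence.** For (b), let $r=\lfloor\log_2k\rfloor\le V$, and draw $y$ uniformly from $\{0,1\}^r$. Use $f_v=\mathbf 1\{x_v=y_v\}$ for $v\le r$, and make the other views constant with score zero. Let $x_{1:r}=y$ in one distribution, and let $x_{1:r}$ be uniform and independent of $y$ in the other. Both assumptions hold, the input laws agree, and the risks differ by $r/(2V)$. ∎

## 3 From Limited to Full Independence

We now prove the upper bounds. Replace each view by a vector $h_v\in\{0,1\}^k$, drawing its entries independently with means $f_v(x_v,i)$. This preserves $t$-wise independence, the matrices $M_v$, and equality of input laws.

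Put $n=2k$ and $\ell=\log(2n)$. Index the classes of both distributions by $a$. Let $p_a$ be the class laws, and let $w_a$ be the class probabilities, negated for the second distribution. Then
$$\sum_aw_ap_a=0,\qquad\sum_a|w_a|=2.\tag{7}$$
By (1), we must bound $|\sum_aw_aF_a|/V$.

**Small $t$.** Let $Z=\max_i\sum_vh_{v,i}$. The $t_0$-th central moment of each sum is the same as under full independence, so it is at most $(CtV)^{t_0/2}$. Summing these moments over the $k$ coordinates and applying Jensen's inequality gives
$$|\mathbf E_{p_a}Z-F_a|\le Ck^{1/t_0}\sqrt{tV}.\tag{8}$$
With (7), this proves the upper bound in (a) with the factor $t$. It also covers the factor $\log^8k$ when $t\le C\ell$.

For larger $t$ we need two results, proved in the appendices. Let $P_a^\gamma$ be the law obtained by drawing the views *independently* from their marginals under $p_a$, and then erasing each with probability $1-\gamma$.

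**Theorem 2 (Transfer).** *There are constants $c_0,c_1,C_0>0$ such that the following holds for $n\ge4$ and $t\ge C_0\ell$. If at most $n$ laws on a finite product space are $t$-wise independent and satisfy (7), then for $\gamma=c_0/\ell^2$,*
$$\Big\|\sum_aw_aP_a^\gamma\Big\|_1\le e^{-c_1t}.$$

**Theorem 3 (Bias reduction).** *Let $X$ be a set of at most $n$ arrays $b=(b_1,\dots,b_V)$ with $b_v\in[0,1]^k$, and let $F(b)=\max_i\sum_vb_{v,i}$. For $0<\delta\le1/(20\ell)$, put $\Delta=C\ell^5/\delta$. There is a function $g$ such that, whenever the $h_v\in\{0,1\}^k$ are independent with means $b\in X$,*
$$|\mathbf Eg(h)-F(b)|\le3\Delta,\qquad\mathbf E(g(h)-F(b))^2\le2k\Delta^2e^{16\delta^2V}.$$

**Interpretation.** Theorem 2 lets us use statistics of variance $e^{ct}$. In Theorem 3 this permits $\delta\approx\sqrt{t/V}$, which gives bias about $\sqrt{V/t}$ in the total score.

**Large $t$.** The values $F_a$ can be as large as $V$, which $e^{-c_1t}$ need not offset, so we first remove their coarse part. Let $\Lambda=k\sqrt{tV}/\gamma$. For $s\ge0$, let $\psi(s)$ be the length of the part of $[0,s]$ at distance more than $\Lambda$ from every $F_a$. Then $\psi$ is 1-Lipschitz, and
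$$0\le s-\psi(s)\le2n\Lambda,\qquad|\psi(s)-\psi(F_a)|\le(s-F_a)^2/\Lambda.$$

Write $\tilde h$ for the views with erased ones set to zero, and let $\tilde Z=\gamma^{-1}\max_i\sum_v\tilde h_{v,i}$. Both $Z$ under $p_a$ and $\tilde Z$ under $P_a^\gamma$ have mean squared distance at most $kV/\gamma$ from $F_a$. So both $\psi(Z)$ and $\psi(\tilde Z)$ estimate $\psi(F_a)$ with bias at most $\sqrt{V/t}$. In particular, (7) gives
$$\Big|\sum_aw_a\psi(F_a)\Big|\le2\sqrt{V/t}.\tag{9}$$

Apply Theorem 3 to the mean arrays of $\tilde h$, with $\delta=\min\{1/(20\ell),\sqrt{c_1t/(32V)}\}$. Put $W=g(\tilde h)/\gamma-\psi(\tilde Z)$. Under $P_a^\gamma$,
$$\big|\mathbf EW-(F_a-\psi(F_a))\big|\le3\Delta/\gamma+\sqrt{V/t},$$
$$\|W\|_2\le\sqrt{2k}\,\Delta e^{c_1t/4}/\gamma+2n\Lambda+\sqrt{kV/\gamma}.$$
By Theorem 2 and Cauchy–Schwarz,
$$\Big|\sum_aw_a\mathbf E_{P_a^\gamma}W\Big|\le\frac{Ck^2t}{\gamma}\,e^{-c_1t/4}\big(\Delta+\sqrt{V/t}\big)\le\Delta+\sqrt{V/t}$$
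once $t\ge C\ell$. Combining this with (9),
$$\Big|\sum_aw_aF_a\Big|\le C\ell^7\big(\ell+\sqrt{V/t}\big)\le C\ell^8\sqrt{V/t}.$$
This completes (a).

**The threshold $2k-1$.** We use a dimension argument familiar from product mixtures (compare Chen and Moitra, 2019). Let $U_v\subseteq\mathbb R^n$ be spanned by the vectors $(p_a(h_v=u))_a$ as $u$ varies. It contains the all-ones vector $\mathbf 1$. Let $U_S$ be spanned by entrywise products of one vector from each $U_v$ with $v\in S$, and let $U_\emptyset=\mathrm{span}(\mathbf 1)$.

Starting from $S=\emptyset$, add views while this increases $\dim U_S$. We stop with $|S|\le n-1$, and $U_S$ is then closed under multiplication by every $U_v$ with $v\notin S$. Hence $U_S=U_{\{1,\dots,V\}}$.

If $t\ge n-1$, then (7) gives $w\perp U_S$, and so $\sum_aw_aP_a^1=0$. Theorem 3 with $\delta=1/(20\ell)$ now yields $|\sum_aw_aF_a|\le6\Delta\le C\ell^6$. This proves (b). ∎

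## 4 Extensions

**Extension 1 (Full-Rank Views).** For $k=t=2$ and $V=3$, each distribution in our first construction has two classes with distinct biases and opposite scores. Every $M_v$ is invertible, and the class probabilities, singular values and risk gap are absolute constants. Thus Theorem 1 of Steinhardt and Liang fails if independence is weakened to pairwise independence.

For $t\ge3$, full rank gives exact identification, but it does not improve the worst case at any finite sample size. In our examples, let each view independently, with probability $\eta$, be replaced by a new symbol naming the label. Give that symbol score 1 for the named label and 0 for the others. Then $M_v$ becomes $(1-\eta)M_v+\eta I$. For small $\eta>0$ this is invertible and alignment is strict, while the risks and the laws of any fixed number of samples change arbitrarily little.

**Extension 2 (Finite Samples).** Set aside $\mathbf E[A]$, which is an ordinary mean. By (8), averaging $Z/V$ over $m$ samples has expected error $O(k^{1/t_0}\sqrt{t/V}+m^{-1/2})$. For fixed $t\le2k-2$ this attains the optimal rate efficiently. For general $t$, the admissible laws of $(h,y)$ form a compact set, so a minimum-distance fit has worst-case error at most $\mathcal E+o(1)$ as $m\to\infty$.

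The gain from large $t$ requires exponentially many samples. Take any even $d$ with $2\le d\le\min(V,2k-2)$, and use the starting mixtures with $a^2=d/(12V)$. By (3), their total variation distance is at most $2^{-d}$. With $m\le2^{d-2}$ samples, every estimator therefore errs by $c/\sqrt{dV}$ with probability at least $3/8$ on one of them, although the views are fully independent.

**Extension 3 (Unaligned Models).** For equiprobable classes, we can drop Assumption 2 and consider the *optimistic risk* of Steinhardt and Liang, the least risk over label permutations. By duality for the assignment problem, it equals
$$\mathbf E[A]-\min_{\beta\in[0,1]^k}\frac1k\Big[\sum_i\beta_i+\sum_j\max_i\Big(\frac1V\sum_v(M_v)_{ij}-\beta_i\Big)\Big].$$
Section 3 bounds $\sum_aw_aF_a$ without using alignment. Apply it, for each $\beta$, to the scores $(1+f_v(x_v,i)-\beta_i)/2$. The upper bounds of Theorem 1 then hold for the optimistic risk, up to a factor of two.

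## 5 Discussion

Without a conditioning assumption, the order of independence sets the number of views needed for risk estimation. Orders up to $\log k$ remove the polynomial dependence on the number of classes. Beyond that, doubling the order roughly halves the number of views, until the rate itself changes at $2k-1$. Our bounds leave a polylogarithmic gap when $t$ grows with $k$, and our argument for large $t$ does not give an efficient algorithm.

**Open question.** Is the ambiguity $O(\log k/\sqrt{tV})$ for all $t\ge\log k$?

**Open question.** Can the rate in Theorem 1(a) be attained in time $\mathrm{poly}(k,V,2^t)$?

## A Proof of Theorem 2

We use the erased views to select a nearby class, and expand any test on the retained views around that class. Localizing before estimating moments follows Han et al. (2018). The selector is an analytic version of pairwise Hellinger testing (Birgé, 1983).

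Write $x_v$ for the views and $p_{a,v}$ for their marginals. Let
$$H_v(a,b)^2=\sum_u\Big(\sqrt{p_{a,v}(u)}-\sqrt{p_{b,v}(u)}\Big)^2\le2,\qquad\rho_S(a,b)^2=\sum_{v\in S}H_v(a,b)^2.$$
Each $\rho_S$ satisfies the triangle inequality. Put $D=t_0/2$, $d=\lfloor D/10\rfloor$ and $s=C_1\ell\sqrt t$, where $C_1$ is a large constant.

**Splitting the views.** Let $K$ contain each view independently with probability $\gamma\le1/16$. For $0\le u\le2$ we have $\gamma e^u+(1-\gamma)e^{-8\gamma u}\le1$. Thus $\mathbf E\exp(\rho_K^2-8\gamma\rho_{K^c}^2)\le1$. Except with probability $n^2e^{-d/200}$, all pairs therefore satisfy
$$\rho_K^2\le8\gamma\rho_{K^c}^2+d/200.$$
Fix such a $K$ and write $\rho=\rho_{K^c}$. Call $a$ *near* $b$ if $\rho(a,b)\le141s$. For $c_0$ small enough in terms of $C_1$, near pairs have $\rho_K^2\le d/100$.

**Selecting a class.** For each ordered pair $(a,a')$, let $\phi_v=(p_{a',v}-p_{a,v})/(p_{a',v}+p_{a,v})$, with $0/0=0$. Then $|\phi_v|\le1$, and
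$$\mathbf E_{a'}\phi_v-\mathbf E_a\phi_v\ge H_v(a,a')^2,\qquad\mathbf E_b\phi_v^2\le4H_v(a,a')^2+2H_v(a,b)^2.\tag{10}$$
The second bound uses $p_b\le2p_a+2(\sqrt{p_b}-\sqrt{p_a})^2$.

Let $J$ be the least even integer with $2^J\ge n$, and define
$$Y_{aa'}=\frac{\sum_{v\notin K}(\phi_v(x_v)-\mathbf E_a\phi_v)}{s+\rho(a,a')},\qquad S_a(Y)=s^J+\sum_{a'}Y_{aa'}^J,\qquad\mu_a(Y)=\frac{1/S_a(Y)}{\sum_{a'}1/S_{a'}(Y)}.$$
Draw $D$ classes independently from $\mu(Y)$. Select the first draw that is within distance $94s$ of more than half the draws, or the first draw if there is none. Let $q_a(Y)$ be the probability of selecting $a$.

Fix the true class $b$. Put $\bar Y=\mathbf E_bY$ and $\sigma_a=S_a(\bar Y)^{1/J}$. Then $\sigma_b=s$. By (10), $\bar Y_{ab}\ge\rho(a,b)-s$, so $\sigma_a\ge(s+\rho(a,b))/3$. Define
$$\xi=\max_{a,a'}\,8J\,|Y_{aa'}-\bar Y_{aa'}|/\sigma_a.$$

Bernstein's inequality bounds the $L^{t_0}$ norm of a sum of independent centered variables in $[-2,2]$ by $C(\sqrt{t\cdot\mathrm{variance}}+t)$. This even moment is unchanged under $t$-wise independence. Hence (10) gives $\|Y_{aa'}-\bar Y_{aa'}\|_{t_0}\le C\sigma_a\sqrt t/s$. For $C_1$ large,
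$$\|\xi\|_{t_0}\le Cn^{2/t_0}J\sqrt t/s\le1/16.\tag{11}$$

Now allow complex $Y$ with $\xi\le1$. By Minkowski's inequality and $n^{1/J}\le2$,
$$|S_a(Y)/S_a(\bar Y)-1|\le\big(1+\tfrac1{4J}\big)^J-1<1/3.$$
So $S_a(\bar Y)/S_a(Y)$ has modulus at most $3/2$ and real part at least $3/4$. On this polydisc, $\mu$ is therefore analytic, $|\mu_a(Y)|\le2\mu_a(\bar Y)$, and $\sum_a|q_a(Y)|\le2^D$.

If $\rho(a,b)>47s$, then $\mu_a(\bar Y)\le(s/\sigma_a)^J\le16^{-J}\le n^{-4}$. For real $Y$ with $\xi\le1$, each draw is thus within $47s$ of $b$ with probability at least $15/16$. More than half the draws are, except with probability $2^D16^{-D/2}=2^{-D}$, and in that case the selected class is near $b$. With (11), this gives
$$\mathbf E_b\sum_{a\text{ not near }b}q_a\le2\cdot2^{-D}.\tag{12}$$

Let $\tilde q$ be the Taylor polynomial of $q$ at $\bar Y$ of degree $D-1$. By Cauchy's estimate, the degree-$j$ Taylor term has $\ell_1$ norm at most $2^D\xi^j$. When $\xi\le1/2$, sum the tail of the series. When $\xi>1/2$, sum the terms of $\tilde q$ and use $\|q\|_1=1$. In both cases $\|q-\tilde q\|_1\le3\cdot2^D(2\xi)^D$ for real $Y$. By (11),
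$$\|q_a-\tilde q_a\|_{L^2(p_b)}\le3\cdot4^{-D}.\tag{13}$$

**Expanding a test.** Let $g$ be a function of the views in $K$, with $|g|\le1$. Write $P_{b,K}=\bigotimes_{v\in K}p_{b,v}$. For a class $a$ and complex $\zeta$, expand
$$T_\zeta g=\Big[\bigotimes_{v\in K}\big(\zeta I+(1-\zeta)\mathbf E_{a,v}\big)\Big]g=\sum_j\zeta^jg_j,$$
where $\mathbf E_{a,v}$ averages view $v$ under $p_{a,v}$. Each $g_j$ is a sum of functions of $j$ views. Put $u_a=\sum_{j\le d}g_j$.

For one view, write $p_{b,v}=\bar p(1+\phi)$ and $p_{a,v}=\bar p(1-\phi)$, where $\bar p$ is their average. Then $\chi^2:=\mathbf E_{\bar p}\phi^2\le H_v(a,b)^2$. The measure $\zeta p_{b,v}+(1-\zeta)p_{a,v}$ has density $1+(2\zeta-1)\phi$ relative to $\bar p$. Multiplying $L^2$ norms over the views gives
$$|\mathbf E_{P_{b,K}}T_\zeta g|\le e^{13\rho_K(a,b)^2}\qquad(|\zeta|=2).$$

Next take $|\zeta|=1/2$ and a one-view function $f=\alpha+f_0$ with $\mathbf E_{\bar p}f_0=0$. Separating mean and variance, with norms in $L^2(\bar p)$,
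$$\mathbf E_b|\zeta f+(1-\zeta)\mathbf E_af|^2\le(|\alpha|+2\chi\|f_0\|)^2+\tfrac12\|f_0\|^2\le(1+8\chi^2)\|f\|^2.$$
Hilbert space operator norms multiply under tensor products, so $\|T_\zeta g\|_{L^2(P_{b,K})}\le e^{4\rho_K(a,b)^2}$.

Cauchy's estimates on the two circles now show that, for $a$ near $b$,
$$|\mathbf E_bu_a-\mathbf E_{P_{b,K}}g|\le2^{-d}e^{13d/100}\le e^{-d/2},\qquad\|u_a\|_{L^2(p_b)}\le2^{d+1}e^{4d/100}\le e^d.\tag{14}$$
Here the first two moments of $u_a$ agree under $p_b$ and $P_{b,K}$ because $2d\le t$.

**Combining the pieces.** Let $\bar u_a$ be $u_a$ clipped to $[-e^{3d},e^{3d}]$, and set $\hat g=\sum_aq_a\bar u_a$. This function does not depend on $b$. We bound
$$\mathbf E_b\hat g-\mathbf E_{P_{b,K}}g=\sum_a\mathbf E_b\big[q_a(\bar u_a-\mathbf E_{P_{b,K}}g)\big]$$
in four steps.

1. By (12), classes not near $b$ contribute at most $2(e^{3d}+1)2^{-D}$.
2. For each near class, removing the clipping costs at most $e^{-3d}\mathbf E_bu_a^2\le e^{-d}$.
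3. We have $\mathbf E_b[\tilde q_a(u_a-\mathbf E_bu_a)]=0$, since the factors use disjoint views and each term involves at most $D+d\le t$ views. By (13) and (14), replacing $u_a$ with its mean costs at most $3\cdot4^{-D}e^d$.
4. By (14), that mean is within $e^{-d/2}$ of $\mathbf E_{P_{b,K}}g$.

The total is at most $Cne^{-d/2}$. Since $\sum_bw_b\mathbf E_b\hat g=0$ and $g$ was arbitrary, $\|\sum_bw_bP_{b,K}\|_1\le Cne^{-d/2}$. Averaging over $K$,
$$\Big\|\sum_bw_bP_b^\gamma\Big\|_1\le Cne^{-d/2}+2n^2e^{-d/200}\le e^{-c_1t}$$
when $t\ge C_0\ell$. ∎

## B Proof of Theorem 3

In the last two appendices, $\|\cdot\|$ is the $\ell_\infty$ norm and $\partial_u$ is the derivative in direction $u$. We need a smooth substitute for the maximum, proved in Appendix C.

**Lemma 2.** *Let $\mathcal Z\subset\mathbb R^k$ have at most $n$ points, and let $\delta>0$ and $\Delta=C\ell^5/\delta$. There is an entire function $\Phi$, real on $\mathbb R^k$, such that for all $z\in\mathcal Z$, all $j\ge1$ and all real $u_1,\dots,u_j$,*
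$$|\Phi(z)-\max_iz_i|\le\Delta,\qquad|\partial_{u_1}\cdots\partial_{u_j}\Phi(z)|\le\Delta\,\delta^j\prod_i\|u_i\|.$$

Apply the lemma to the points $z(b)=\sum_vb_v$ with $b\in X$. For any real vector $z_0$ and real vectors $e_v$ with $\|e_v\|\le2$, we claim that
$$\Big|\prod_v(1+\partial_{e_v})\Phi(z_0)-F(b)\Big|\le\Delta\exp\Big(\delta\|\zeta\|+\delta^2\sum_v\|e_v\|^2\Big),\tag{15}$$
where $\zeta=z_0+\sum_ve_v-z(b)$.

Indeed, the expression inside the absolute value is $e^{\partial_\zeta}\prod_v[(1+\partial_{e_v})e^{-\partial_{e_v}}]$ applied to $\Phi-F(b)$ at $z(b)$. All series converge absolutely by Lemma 2. Taking absolute values of the coefficients of $(1+u)e^{-u}$ gives $1+\sum_{j\ge2}(j-1)u^j/j!$, which is at most $1+u^2$ on $[0,1]$. This proves (15).

**Forecasting the means.** We choose expansion centers by a betting argument in the style of Vovk et al. (2005). Draw independent fair bits $s_v$, and start with uniform weights $\omega_a$ on $X$. At step $v$, choose $c_v\in\mathbb R^k$ to minimize $\frac12\sum_a\omega_a\|a_v-c_v\|^2$. By clipping, we may take $c_v\in[0,1]^k$. Optimality gives subgradients $u_a$ with
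$$\sum_a\omega_au_a=0,\qquad\|u_a\|_1=\|a_v-c_v\|,\qquad\langle u_a,a_v-c_v\rangle=\|a_v-c_v\|^2.$$
If $s_v=0$, multiply each $\omega_a$ by $1+\langle u_a,h_v-c_v\rangle/4$. The weights stay positive and still sum to one.

Let $b$ be the true mean array, and put $\rho_v=\|b_v-c_v\|$ and $\rho^2=\sum_v\rho_v^2$. Given the past, $r=\langle u_b,h_v-c_v\rangle/4$ has mean $\rho_v^2/4$ and satisfies $|r|\le\rho_v/4$. Since $(1+r)^{-1}\le1-r+4r^2/3$, its conditional mean is at most $1-\rho_v^2/6$. Averaging over $s_v$, we find that $\exp(\sum_{v'\le v}\rho_{v'}^2/12)/\omega_b$ is a supermartingale. As $\omega_b\le1$, Jensen's inequality gives
$$\mathbf Ee^{\alpha\rho^2}\le n^{12\alpha}\qquad(0\le\alpha\le1/12).\tag{16}$$

**The estimator.** Define
$$\tilde g=\prod_v\big(1+2s_v\partial_{h_v-c_v}\big)\Phi\Big(\sum_vc_v\Big),\qquad g(h)=\mathbf E[\tilde g\mid h].$$

**Bias.** Condition on all the bits and on the views with $s_v=0$. This fixes every $c_v$, and $\tilde g$ is affine in each remaining view. Its conditional mean is therefore the expression in (15) with
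$$e_v=2s_v(b_v-c_v),\qquad\zeta=\sum_v(2s_v-1)(b_v-c_v).$$
So the bias is at most $\Delta\,\mathbf E\exp(\delta\|\zeta\|+4\delta^2\rho^2)$.

Since $c_v$ is chosen before $s_v$, we have $\mathbf E\exp(\pm\zeta_i/4-\rho^2/32)\le1$. By Cauchy–Schwarz and (16), $\mathbf Ee^{\pm\zeta_i/8}\le n^{3/16}$. Summing over coordinates and signs gives $\mathbf Ee^{\|\zeta\|/8}\le e^{19\ell/16}$, and Jensen's inequality gives $\mathbf Ee^{2\delta\|\zeta\|}\le e^{19\delta\ell}\le e$. Also $\mathbf Ee^{8\delta^2\rho^2}\le e$ by (16). One more use of Cauchy–Schwarz bounds the bias by $e\Delta\le3\Delta$.

**Second moment.** Apply (15) directly with $e_v=2s_v(h_v-c_v)$. Now $\zeta=\sum_v(c_v-b_v+e_v)$ is a martingale whose coordinate increments are bounded by 2. Hence $\mathbf Ee^{2\delta\|\zeta\|}\le2ke^{8\delta^2V}$. Since $\sum_v\|e_v\|^2\le4V$, we obtain $\mathbf E(\tilde g-F(b))^2\le2k\Delta^2e^{16\delta^2V}$. Jensen's inequality passes this bound to $g$. ∎

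## C Proof of Lemma 2

We first express the maximum, near $\mathcal Z$, through functions of $O(\ell^2)$ coordinates. This is a noise-tolerant version of the short inclusion–exclusion formulas of Goaoc et al. (2012). We then smooth with band-limited noise.

**A short formula.** Assign independent levels to the coordinates, with $\mathbf P(\mathrm{lev}(i)=j)=2^{-j-1}$ for $j\ge0$. Put $H=\lceil\log_2(4k)\rceil$ and $M=\lceil C\ell\rceil$. With positive probability, all levels are at most $H$ and the following holds.

> For every set $S=\{i:z_i\ge\tau\}$ with $z\in\mathcal Z$, and every $j\le H$: if $S$ has more than $7M$ elements at level $j$, then it has more than $M$ at level $j+1$.

Indeed, some level exceeds $H$ with probability at most $1/8$. There are at most $nk(H+1)$ pairs $(S,j)$ with $S$ nonempty. Each fails with probability at most $e^{-M/4}$, by Chernoff's upper tail if the expected count at level $j$ is at most $4M$, and by the lower tail at level $j+1$ otherwise.

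Fix such levels and a scale $r>0$. Write $\tilde Y_i=Y_i+2r\,\mathrm{lev}(i)$. Let $\mathcal K$ consist of the nonempty sets with at most $8M$ elements at each level, and define
$$Q(Y)=\sum_{I\in\mathcal K}(-1)^{|I|+1}\min_{i\in I}\tilde Y_i.$$
Each term involves at most $J=8M(H+1)=O(\ell^2)$ coordinates. There are at most $e^T$ terms, where $T=J\log(k+1)=O(\ell^3)$. In particular, $Q$ is $e^T$-Lipschitz.

Call $Y$ *good* if, for some $z\in\mathcal Z$, we have $|Y_i-z_i|\le r$ with at most $M$ exceptions. We claim that $Q(Y)=\max_i\tilde Y_i$ for good $Y$.

Suppose $S_\tau=\{i:\tilde Y_i\ge\tau\}$ is nonempty, and let $j$ be its highest level. If it had more than $8M$ elements there, then more than $7M$ of them would satisfy $z_i\ge\tau-2rj-r$. More than $M$ coordinates at level $j+1$ would then satisfy the same inequality. One of these is not exceptional and so belongs to $S_\tau$, a contradiction.

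The sum of $(-1)^{|I|}$ over $I\in\mathcal K\cup\{\emptyset\}$ with $I\subseteq S_\tau$ factors over the levels. The factor at level $j$ runs over all subsets of a nonempty set, so it vanishes. Thus, for every $\tau$,
$$\sum_{I\in\mathcal K}(-1)^{|I|+1}\mathbf 1\{\min_{i\in I}\tilde Y_i\ge\tau\}=\mathbf 1\{\max_i\tilde Y_i\ge\tau\}.$$
Letting $\tau\to-\infty$ shows that the coefficients sum to one. Integrating over $\tau$ then proves the claim.

**Smoothing.** Let $\xi_i=rU_i/4$, where the $U_i$ are independent with density proportional to $(\sin u/u)^{2p}$ and $p=\lceil C\ell^2\rceil$. The normalizing integral is at least $2^{1-p}$, as one sees by integrating over $[-1,1]$. It follows that
$$\mathbf E\big[U_i^2\,\mathbf 1\{|U_i|>2\}\big]\le2^{3-p},\qquad\mathbf P(|\xi_i|>r/2)\le2^{1-p},\qquad\mathbf E\|\xi\|^2\le r^2.$$
Let $B$ be the event that more than $M$ of the $|\xi_i|$ exceed $r/2$. Since $T/M=O(\ell^2)$, we have $\mathbf P(B)\le(k2^{1-p})^M\le e^{-2T}$.

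Define $\Phi(Y)=\mathbf EQ(Y+\xi)$ and $\Delta=(2H+3)r$. Fix $z\in\mathcal Z$. If $\|u\|\le r/2$, then $z+u+\xi$ is good outside $B$. On $B$ we use the Lipschitz bound and the fact that $z$ is good. This gives
$$|\Phi(z+u)-\max_iz_i|\le2rH+\tfrac32r\big(1+e^T\sqrt{\mathbf P(B)}\big)\le\Delta.$$
For any real $u$, the left side is at most $\Delta+e^T\|u\|$. Choose an integer $N=O(T)$ with $(5/4)^{N-1}\ge2e^T$. The two bounds then combine to give
$$|\Phi(z+u)-\max_iz_i|\le\Delta\big(1+\|u\|^2/r^2\big)^N\qquad(u\in\mathbb R^k).\tag{17}$$

The density of $\xi_i$ extends to an entire function whose modulus at $s+\mathrm iw$ is at most $C'(1+|s|)^{-4}e^{8p|w|/r}$. Here and below, $C'$ is finite and its size is irrelevant. Since each term of $Q$ involves at most $J$ coordinates, $\Phi$ is entire, and for real $u,w$,
$$|\Phi(u+\mathrm iw)|\le C'(1+\|u\|)e^{\beta\|w\|},\qquad\beta=8pJ/r.\tag{18}$$

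**Bounding the derivatives.** For real $u$ with $\|u\|\le1$, let $f(s)=\Phi(z+su)-\max_iz_i$. Consider
$$f(s)\,e^{\mathrm i\beta s}\,(1-\mathrm is/r)^{-2N}.$$
This function is analytic in the upper half-plane. It grows at most polynomially there by (18), and is bounded by $\Delta$ on the real axis by (17). By the Phragmén–Lindelöf principle, it is bounded by $\Delta$ throughout the half-plane. As $f$ is real on the real axis, we conclude that
$$|f(s)|\le\Delta e^{\beta'|s|}\quad(s\in\mathbb C),\qquad\beta'=\beta+2N/r=O(\ell^4/r).$$

Cauchy's estimate at radius $j/\beta'$ gives $|f^{(j)}(0)|\le\Delta\,j!\,(e\beta'/j)^j$. Passing to mixed derivatives by polarization costs a factor of at most $j^j/j!$, which yields the bound $\Delta(e\beta')^j$. Finally, choose $r=C\ell^4/\delta$, so that $e\beta'\le\delta$ and $\Delta=O(\ell^5/\delta)$. ∎
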